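\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Optimal variance of biased classical shadow tomography\\ with mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A complete set of mutually unbiased bases (MUBs) supports classical shadow tomography in dimension $d$ with the minimal number $d+1$ of measurement settings, but uniform sampling has worst-case variance of order $d$. Biased sampling was known to help for special observables. We show that it reduces the variance of \emph{every} observable of unit Hilbert--Schmidt norm to at most $1+\sqrt d$, on every unknown state. For a $t$-sparse target state, the known bound $t^2$ improves to $\sqrt2\,t$. Neither order can be lowered for complete MUBs in general: both are attained by an explicit fidelity estimation problem for the Coulter--Matthews bases. For each complete set of MUBs, we identify the optimal worst-case variance, up to an additive constant, with the largest eigenvalue of a sum of projectors taken one from each basis. The same number determines the high-precision sample complexity of arbitrary adaptive protocols. Finally, we prove that it is not bounded by any polynomial in $n$ for the standard $n$-qubit MUBs.
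\end{abstract}

\maketitle

\section{Introduction}

Many experiments on a quantum state $\sigma$ aim at a list of expectation values $\tr(O\sigma)$, for which a full reconstruction of $\sigma$ is unnecessary. Classical shadow tomography \cite{HKP} estimates such values from randomized measurements on single copies. Its cost is governed by the variance of one measurement round. For random Clifford measurements on $n$ qubits this variance is at most $3\tr(O_0^2)$, where $O_0$ is the traceless part of $O$, but the number of measurement settings is $2^{\Theta(n^2)}$.

At the other extreme, a complete set of mutually unbiased bases (MUBs) is informationally complete with only $d+1$ settings in dimension $d$ \cite{WF,Durt}. Wang and Cui \cite{WC} and Zhang, Liu and Zhou \cite{ZLZ} introduced shadows based on these bases. Under uniform sampling, the variance is at most $(d+1)\tr(O_0^2)$, and this order is attained. Wang and Cui obtained polynomial variance in two situations. The first is that of approximately MUBs-average (AMA) states or observables. The second is that of states with at most $t$ nonzero amplitudes in one of the bases. For these, a biased choice of basis gives variance at most $t^2$ if the target of a fidelity estimate is sparse, and at most $(\sqrt t+1)^2\tr(O_0^2)$ if $\sigma$ is sparse. They asked for an efficient scheme covering the remaining observables. Zhang, Liu and Zhou gave a biased scheme whose variance is bounded by the squared stabilizer norm of $O_0$, a guarantee that is again of order $d$ in the worst case.

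Later work removed the dependence on $d$ by enlarging the ensemble \cite{PTJ,YCZ,YZ}. Yang, Chen and Zhu \cite{YCZ} and Yang and Zhu \cite{YZ} showed that constant worst-case variance takes $\Theta(d^2)$ bases when sampling and reconstruction are independent of the observable. For the $d+1$ MUBs themselves, these papers provide average-case guarantees and circuits of logarithmic depth, while the worst-case bound remains $d+1$.

In this work, we keep the $d+1$ bases and study how much a biased choice among them can achieve. We first remove the sparsity assumption and obtain variance at most $(1+\sqrt d)\tr(O_0^2)$ for all $O$ and $\sigma$. We also reduce $t^2$ to $\sqrt2\,t$ (Theorem~\ref{thm:upper}). We then show that our sampling rule is essentially optimal in the worst case for every complete set of MUBs (Theorem~\ref{thm:lower}), and that the orders $\sqrt d$ and $t$ occur in dimensions $d=81^m$ (Theorem~\ref{thm:CM}). For the standard qubit MUBs, we show that no sampling rule gives variance $\mathrm{poly}(n)\tr(O_0^2)$ for all observables (Theorem~\ref{thm:qubit}). In terms of the variance, this answers the question of Wang and Cui in the negative. The exact growth rate for these qubit bases is left open.

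\section{Biased-MUBs shadows for general observables}

Let $d\ge2$, and let $\mathcal B_0,\dots,\mathcal B_d$ be orthonormal bases of $\mathbb C^d$ with rank-one projectors $P_{jk}$, $0\le k<d$. They form a complete set of MUBs if
\begin{equation}
\tr(P_{jk}P_{j'k'})=1/d\qquad (j\ne j').
\end{equation}
For a state $\sigma$ and an observable $O$ with $O_0=O-\tr(O)I/d\neq0$, write
\begin{equation*}
\sigma_{jk}=\tr(\sigma P_{jk}),\qquad o_{jk}=\tr(O_0P_{jk}).
\end{equation*}
We use the standard identities, recalled in Appendix~\ref{app:channel},
\begin{gather}
O_0=\sum_{j,k}o_{jk}P_{jk},\qquad \sum_{j,k}o_{jk}^2=\tr(O_0^2),\label{eq:parseval}\\
\sum_{j,k}\sigma_{jk}^2=1+\tr(\sigma^2)\le2.\label{eq:purity}
\end{gather}

\subsection{Procedure}

In each round, draw $j$ from a probability distribution $p$, measure a copy of $\sigma$ in $\mathcal B_j$, and record the outcome $k$. Inverting the measurement channel gives the snapshot
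\begin{equation}\label{eq:snapshot}
\hat\sigma=\frac Id+\frac{P_{jk}-I/d}{p_j}
\end{equation}
and the estimate $\hat o=\tr(O\hat\sigma)=\tr(O)/d+o_{jk}/p_j$, as in Refs.~\cite{WC,ZLZ}. We allow $p_j=0$ when $o_{jk}=0$ for all $k$, and omit such $j$ from sums involving $1/p_j$. By Eq.~\eqref{eq:parseval}, the estimate is unbiased. Its variance satisfies
\begin{equation}\label{eq:variance}
\Var_\sigma(\hat o)\le\|O_0\|_{\sigma,p}^2:=\sum_j\frac1{p_j}\sum_k\sigma_{jk}\,o_{jk}^2 .
\end{equation}
If $M$ observables all have variance at most $V$, the median of means of $O(\lceil V/\varepsilon^{2}\rceil\ln(2M/\delta))$ rounds predicts all of them within $\varepsilon$ with probability at least $1-\delta$ \cite{HKP}.

\subsection{Performance}

One quantity will take the place of both the AMA condition and the sparsity condition.

\begin{definition}[Peak sum]
For a state $\sigma$, let $m_j(\sigma)=\max_k\sigma_{jk}$. The peak sum of $\sigma$ and its maximum over all states are
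\begin{equation}
\Lambda(\sigma)=\sum_{j=0}^d m_j(\sigma),\qquad \Lambda_*=\max_\sigma\Lambda(\sigma).
\end{equation}
\end{definition}

Equivalently, $\Lambda_*$ is the largest eigenvalue among the operators $\sum_jP_{j,k(j)}$. This number is familiar from discrete Wigner functions \cite{CGS}, min-entropy uncertainty relations \cite{MWB}, steering \cite{Marciniak} and measurement incompatibility \cite{DSFB}. Part (i) below is known from that literature.

Following Ref.~\cite{WC}, call a pure state $t$-sparse if it has at most $t$ nonzero amplitudes in some $\mathcal B_j$. Call $\sigma$ AMA with parameter $s$ if $|\sigma_{jk}-1/d|\le s/d$ for all $j,k$. We write $\Lambda(\phi)$ for $\Lambda(|\phi\rangle\langle\phi|)$.

\begin{proposition}\label{prop:Lambda}
The function $\Lambda$ is convex and has the following bounds.
\begin{itemize}
\item[(i)] $\Lambda_*\le1+\sqrt d$.
\item[(ii)] If $\sigma$ is AMA with parameter $s$, then $\Lambda(\sigma)\le(1+1/d)(1+s)$.
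\item[(iii)] If $|\phi\rangle$ is $t$-sparse, then $\Lambda(\phi)\le1+t$.
\item[(iv)] Let the MUBs be the eigenbases of a partition of the nontrivial $n$-qubit Pauli operators into commuting classes. If $|\phi\rangle=\sum_ic_i|s_i\rangle$ with stabilizer states $|s_i\rangle$, then $\Lambda(\phi)\le2(\sum_i|c_i|)^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Convexity and (ii) are immediate. The Gram matrix of $d+1$ vectors, one from each basis, has absolute row sums $1+\sqrt d$. Its nonzero eigenvalues are those of $\sum_jP_{j,k(j)}$, which gives (i). For (iii), the Cauchy--Schwarz inequality gives $m_j\le t/d$ in the $d$ bases other than the sparse one \cite{WC}.

For (iv), let $L$ be the stabilizer group of a stabilizer state and $L_j$ that of $\mathcal B_j$, both modulo phases. Expansion in Pauli operators gives $m_j\le|L\cap L_j|/d$. Since $\sum_j|L\cap L_j|=(d-1)+(d+1)$, stabilizer states have $\Lambda\le2$. Finally, $\sqrt{\Lambda(\phi)}$ is a norm of the vector $|\phi\rangle$, being the $\ell_2$ norm over $j$ of the $\ell_\infty$ norms of its amplitudes. The triangle inequality completes the proof.
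\end{proof}

\begin{theorem}\label{thm:upper}
For every complete set of MUBs, the following hold.
\begin{itemize}
\item[(a)] Given any observable $O$, choose
\begin{equation}\label{eq:rule}
p_j=\frac{\sum_ko_{jk}^2}{\tr(O_0^2)}.
\end{equation}
Then, for every state $\sigma$,
\begin{equation}\label{eq:main}
\|O_0\|_{\sigma,p}^2\le\Lambda(\sigma)\tr(O_0^2)\le(1+\sqrt d)\tr(O_0^2).
\end{equation}
\item[(b)] Given numbers $\mu_j\ge m_j(\sigma)$, choose $p_j\propto\mu_j$. Then $\|O_0\|_{\sigma,p}^2\le(\sum_j\mu_j)\tr(O_0^2)$ for every $O$. If $\sigma$ is $t$-sparse in a known basis, one can take $\sum_j\mu_j=1+t$.
\item[(c)] Let $O$ be a density matrix, and choose $p_j\propto b_j:=\max_k|o_{jk}|$. Then, for every $\sigma$,
\begin{equation}
\|O_0\|_{\sigma,p}^2\le\sqrt2\sum_jb_j\le\sqrt2\,\Lambda(O).
\end{equation}
The middle expression is at most $\sqrt2\,t$ if $O$ is a $t$-sparse pure state, and at most $\sqrt2(1+1/d)s$ if $O$ is AMA with parameter $s$.
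\item[(d)] Given any $M$ observables, there is one distribution $p$ such that each of them satisfies $\|O_0\|_{\sigma,p}^2\le\sqrt{8M(d+1)}\,\tr(O_0^2)$ for every $\sigma$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. The sampling rules in (a) and (c) have appeared before, and our contribution in these parts is the bounds. For qubit MUBs, Eq.~\eqref{eq:rule} amounts to drawing a Pauli operator $W$ with probability proportional to $\tr(O_0W)^2$ and measuring its whole commuting class. This is the importance sampling of direct fidelity estimation \cite{FL,SLP}, in the grouped form of Ref.~\cite{BNZ}. The rule in (c) is that of Ref.~\cite{ZLZ}, where the variance is bounded by $(\sum_jb_j)^2$.

Rule \eqref{eq:rule} uses no information about $\sigma$, yet it benefits whenever $\Lambda(\sigma)$ is small. In the setting of Proposition~\ref{prop:Lambda}(iv), it has variance at most $2\tr(O_0^2)$ on every mixture of stabilizer states. It has variance $\mathrm{poly}(n)\tr(O_0^2)$ on states of polynomial stabilizer extent \cite{Bravyi}, which need be neither AMA nor sparse.

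\section{Optimality of biased-MUBs shadows}

\subsection{Lower bounds for every complete set}

We compare Theorem~\ref{thm:upper} with two larger classes of procedures. An \emph{unbiased estimator} of $O$ is any distribution $p$ together with any real function $f(j,k)$ whose mean is $\tr(O\sigma)$ for every state $\sigma$. An \emph{adaptive protocol} measures each copy in one of the $\mathcal B_j$, chosen using earlier outcomes and private randomness, and processes the data arbitrarily. Let $N(O,\varepsilon,\delta)$ be the least number of copies with which an adaptive protocol estimates $\tr(O\sigma)$ within $\varepsilon$, with probability at least $1-\delta$, for every $\sigma$.

\begin{theorem}\label{thm:lower}
For every complete set of MUBs, the following hold.
\begin{itemize}
\item[(a)] For every state $\sigma$ there is a nonzero traceless $O$ all of whose unbiased estimators satisfy
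\begin{equation}
\Var_\sigma(f)\ge(\Lambda(\sigma)-2)\tr(O^2).
\end{equation}
\item[(b)] If $0<\varepsilon\le1/(12\sqrt d)$ and $0<\delta\le1/8$, then, with absolute constants,
\begin{equation}
\sup_{\tr(O_0^2)\le1}N(O,\varepsilon,\delta)=\Theta\Big(\frac{\Lambda_*}{\varepsilon^2}\ln\frac1\delta\Big).
\end{equation}
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:upper}(a) and \ref{thm:lower}(a) give
\begin{equation}\label{eq:minimax}
\Lambda_*-2\le\sup_{\tr(O_0^2)=1}\ \inf_{(p,f)}\ \sup_\sigma\Var_\sigma(f)\le\Lambda_*,
\end{equation}
where the infimum is over unbiased estimators of $O$. It remains to find out how large $\Lambda_*$ can be. For Haar-random states $\Lambda$ is typically $O(\log d)$, and for the stabilizer states of Proposition~\ref{prop:Lambda}(iv) it is at most $2$. We need states with a high peak in many bases at once.

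\subsection{The square-root bound is attained}

Let $d$ be an odd prime power. A function $F:\F_d\to\F_d$ is \emph{planar} if $x\mapsto F(x+y)-F(x)$ is bijective for every $y\ne0$. Let $\chi$ be the canonical additive character of $\F_d$. For planar $F$, the computational basis and the $d$ bases
\begin{equation}\label{eq:planar}
|e_{a,b}\rangle=\frac1{\sqrt d}\sum_{x\in\F_d}\chi(aF(x)+bx)|x\rangle,\quad b\in\F_d,
\end{equation}
indexed by $a\in\F_d$, form a complete set of MUBs \cite{RS}. Coulter and Matthews \cite{CM} proved that $x^{(3^\kappa+1)/2}$ is planar on $\F_{3^\nu}$ whenever $\kappa$ is odd and $\gcd(\kappa,\nu)=1$. We take $\nu=4m$ and $\kappa=2m+1$ with $m\ge1$, that is,
\begin{equation}\label{eq:CM}
r=9^m,\qquad d=r^2,\qquad F(x)=x^{(3r+1)/2}.
\end{equation}
The reason for this choice is that $F$ agrees with an additive map on about $\sqrt d/2$ points.

\begin{proposition}\label{prop:CM}
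For the bases \eqref{eq:planar}--\eqref{eq:CM} and every $1\le t\le(r+3)/2$, there is a $t$-sparse state $|\phi_t\rangle$ with $m_j(\phi_t)=t/d$ in all $d$ noncomputational bases, and $\Lambda(\phi_t)=t+1/t$.
\end{proposition}

\begin{proof}
Since $(r+1)/2$ divides $d-1$, the set
\begin{equation*}
\{0\}\cup\{x\in\F_d:\ x^{(r+1)/2}=1\}
\end{equation*}
has $(r+3)/2$ elements. On this set $F(x)=x^r\cdot x^{(r+1)/2}=x^r$. Let $S$ be a subset of size $t$, and put $|\phi_t\rangle=t^{-1/2}\sum_{x\in S}|x\rangle$. The character $\chi$ is invariant under $y\mapsto y^r$, and $x^{r^2}=x$, so $\chi(ax^r)=\chi(a^rx)$. For $b=-a^r$ we therefore have $\chi(aF(x)+bx)=1$ throughout $S$, and $|\langle\phi_t|e_{a,b}\rangle|^2=t/d$. This is the largest value permitted by sparsity. The computational basis contributes $1/t$.
\end{proof}

\begin{theorem}\label{thm:CM}
For the bases \eqref{eq:planar}--\eqref{eq:CM},
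\begin{equation}
\tfrac12(\sqrt d+3)\le\Lambda_*\le\sqrt d+1 .
\end{equation}
For $3\le t\le(\sqrt d+3)/2$, every unbiased estimator of $O=|\phi_t\rangle\langle\phi_t|$ has variance at least $t(t-2)^2/d$ on the state $|\phi_t\rangle$. When $t=(\sqrt d+3)/2$, this variance is at least $t/6\ge\sqrt d/12$, and
\begin{equation}
N(O,\varepsilon,\delta)=\Theta\Big(\frac{\sqrt d}{\varepsilon^2}\ln\frac1\delta\Big)
\end{equation}
for all $0<\varepsilon\le1/(12\sqrt d)$ and $0<\delta\le1/8$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. As a statement about all complete sets of MUBs, Eq.~\eqref{eq:main} is thus asymptotically sharp within a factor of two. The orders $\sqrt d$ and $t$ are both needed already for the fidelity with one sparse pure state.

\begin{remark}
A power of $d$ is also needed for some stabilizer MUBs in every odd characteristic. For an odd prime power $r$, the quadratic function $F(x)=x^{r^2+1}$ is planar on $\F_{r^6}$ \cite{CM}. It equals $x^r$ on the multiplicative subgroup of order $r^2-r+1$. The proof of Proposition~\ref{prop:CM}, with $b=-a^{r^5}$, gives $\Lambda_*\ge r^2-r+1=(1-o(1))d^{1/3}$.
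\end{remark}

\subsection{The standard qubit MUBs}

Let $d=2^n$, and let $\Tr:\F_d\to\F_2$ be the field trace. The standard qubit MUBs \cite{Durt}, used in Refs.~\cite{WC,ZLZ,YZ}, consist of the computational basis and one basis for each $a\in\F_d$. The vectors of the latter are
\begin{equation}\label{eq:qubitbasis}
|e_Q\rangle=\frac1{\sqrt d}\sum_{x\in\F_d}\mathrm i^{Q(x)}|x\rangle,
\end{equation}
where $Q$ runs over the $d$ functions $\F_d\to\mathbb Z_4$ with
\begin{equation}\label{eq:Z4}
Q(x+y)=Q(x)+Q(y)+2\Tr(axy).
\end{equation}

The construction of Proposition~\ref{prop:CM} does not carry over. Equation~\eqref{eq:Z4} fixes the parity of $Q(x)$ in terms of $a$, so the phases on a fixed set of two or more points cannot be made equal in every basis. We use instead a set of points that have small Hamming weight $w$ in suitable coordinates. The parities then cost only a factor $2^{-w}$. The remaining, quadratic, part of $Q$ is cancelled by an identity for logarithmic derivatives of polynomials.

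\begin{theorem}\label{thm:qubit}
There is a constant $c>0$ such that, whenever $n$ is a sufficiently large power of two, the standard $n$-qubit MUBs satisfy
\begin{equation}
\Lambda_*\ge n^{c\log n/\log\log n}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:qubit}. By Theorem~\ref{thm:lower}, these bases admit no unbiased scheme with variance $\mathrm{poly}(n)\tr(O_0^2)$ for all $O$ and $\sigma$. They also admit no adaptive protocol that uses $\mathrm{poly}(n)/\varepsilon^2$ copies for all observables with $\tr(O_0^2)\le1$ and all accuracies $\varepsilon$.

\section{Comparison with earlier schemes}

\paragraph{Schemes using the same bases}
Table~\ref{tab} compares the guarantees. For general observables and for sparse targets the gain is quadratic. For a sparse unknown state, Theorem~\ref{thm:upper}(b) is optimal up to the additive constant $3$, by Theorem~\ref{thm:lower}(a) and Proposition~\ref{prop:CM}. The worst-case guarantee for grouped direct fidelity estimation in Ref.~\cite{BNZ} is of order $d$. So is the expression $(\sum_jb_j)^2$ of Ref.~\cite{ZLZ} on the largest target in Theorem~\ref{thm:CM}, where $\sum_jb_j\ge t-1>\sqrt d/2$.

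\begin{table}[t]
\caption{Worst-case variance with $d+1$ MUBs. The first and last rows are in units of $\tr(O_0^2)$. The upper bounds hold for every complete set. The lower bounds hold for the bases \eqref{eq:planar}--\eqref{eq:CM} with $t=(\sqrt d+3)/2$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Task & Refs.~\cite{WC,ZLZ} & Upper & Lower\\
\hline
Any $O$ & $d+1$ & $\sqrt d+1$ & $(\sqrt d-1)/2$\\
Any pure target & $d+1$ & $\sqrt d+1$ & $\sqrt d/12$\\
$t$-sparse target & $t^2$ & $\sqrt2\,t$ & $t/6$\\
$t$-sparse $\sigma$ & $(\sqrt t+1)^2$ & $t+1$ & $t-2$
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph{Larger ensembles}
Random Clifford measurements and the ensembles of Refs.~\cite{PTJ,YCZ,YZ} achieve variance $O(\tr(O_0^2))$ without knowledge of $O$, using at least order $d^2$ settings. With the $3^n$ product Pauli bases, fidelities can be estimated from $o(d)$ copies \cite{ADLY}. Our bound for general states uses only $d+1$ settings, but the observables must be known before measuring, as for the sparse targets of Ref.~\cite{WC}. This requirement cannot be dropped. Any fixed $p$ has some $p_j\le1/(d+1)$. By the first inequality in Eq.~\eqref{eq:neyman} below, the observable $P_{j0}-P_{j1}$ then has variance at least $d+1$ on the state $(P_{j0}+P_{j1})/2$.

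\paragraph{Implementation and post-processing}
The measurement circuits are those of uniform MUBs shadows, so the logarithmic-depth qubit circuits of Ref.~\cite{YZ} apply unchanged. For an observable given as a dense matrix, computing $p$ and the numbers $o_{jk}$ takes time polynomial in $d$. Our results concern the number of copies only.

\section{Conclusion}

The optimal worst-case variance of biased-MUBs shadow tomography equals the maximal peak sum $\Lambda_*$ up to an additive constant. It is at most $1+\sqrt d$ for every complete set of MUBs, and it has this order for a family of Coulter--Matthews bases. For $t$-sparse targets, the best guarantee valid for all complete sets is linear in $t$.

Two questions remain. First, for the standard qubit MUBs we have placed $\Lambda_*$ only between $n^{c\log n/\log\log n}$, along powers of two, and $1+2^{n/2}$. This lower bound is purely asymptotic and does not concern rank-one observables. Second, our lower bounds for adaptive protocols require $\varepsilon=O(d^{-1/2})$. We do not know whether estimators with a small systematic error can do much better at constant accuracy.

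\onecolumngrid
\appendix

\section{Details of the reconstruction channel}\label{app:channel}

Let $\mathcal D_j$ be the real span of the operators $P_{jk}-I/d$, $0\le k<d$. It has dimension $d-1$. Mutual unbiasedness says that the spaces $\mathcal D_j$ are pairwise orthogonal in the Hilbert--Schmidt inner product. Their dimensions add up to $d^2-1$, so they span the traceless Hermitian operators. The orthogonal projection of $O_0$ onto $\mathcal D_j$ is $\sum_ko_{jk}P_{jk}$, which proves Eq.~\eqref{eq:parseval}. Applying that equation to $\sigma-I/d$ and using $\sum_k\sigma_{jk}=1$ gives
\begin{equation*}
\sum_{j,k}\sigma_{jk}^2=\tr(\sigma^2)-\frac1d+\frac{d+1}d=1+\tr(\sigma^2).
\end{equation*}
In particular,
\begin{equation}\label{eq:m2}
\sum_jm_j(\sigma)^2\le2 .
\end{equation}
The measurement channel $\mathcal M_p(X)=\sum_{j,k}p_j\tr(XP_{jk})P_{jk}$ fixes $I$ and multiplies $\mathcal D_j$ by $p_j$. Inverting it on its range and applying the inverse to $P_{jk}$ gives Eq.~\eqref{eq:snapshot}.

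\section{Details of the upper bounds on the variance}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $q_j=\sum_ko_{jk}^2/\tr(O_0^2)$, so that $\sum_jq_j=1$ by Eq.~\eqref{eq:parseval}. Bounding $\sigma_{jk}$ by $m_j(\sigma)$ in Eq.~\eqref{eq:variance} gives
\begin{equation}\label{eq:master}
\|O_0\|_{\sigma,p}^2\le\tr(O_0^2)\sum_j\frac{m_j(\sigma)\,q_j}{p_j}.
\end{equation}

(a) Take $p_j=q_j$ in Eq.~\eqref{eq:master} and apply Proposition~\ref{prop:Lambda}(i).

(b) Take $p_j=\mu_j/\sum_l\mu_l$ in Eq.~\eqref{eq:master}. For a $t$-sparse state, use $\mu_j=1$ in the sparse basis and $\mu_j=t/d$ in the other $d$ bases.

(c) Let $B=\sum_jb_j$. From $o_{jk}^2\le b_j|o_{jk}|$, the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:parseval} and \eqref{eq:purity}, we obtain
\begin{equation*}
\|O_0\|_{\sigma,p}^2\le B\sum_{j,k}\sigma_{jk}|o_{jk}|\le B\sqrt{2\tr(O_0^2)}\le\sqrt2\,B .
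\end{equation*}
For a density matrix $O$ we have $b_j\le\max\{m_j(O)-1/d,\,1/d\}\le m_j(O)$, so $B\le\Lambda(O)$. If $O$ is $t$-sparse with $t\ge2$, the same inequality gives $b_j\le(t-1)/d$ outside the sparse basis. For $t=1$ these $b_j$ vanish. In both cases $B\le1+(t-1)=t$. If $O$ is AMA, then $b_j\le s/d$ for all $j$.

(d) Let $q^{(1)},\dots,q^{(M)}$ be the distributions $q$ of the given observables, and choose
\begin{equation*}
p_j=\frac1{2M}\sum_{l=1}^Mq_j^{(l)}+\frac1{2(d+1)} .
\end{equation*}
Then $q_j^{(l)}/p_j\le2M$ and $1/p_j\le2(d+1)$, so $\sum_j(q_j^{(l)}/p_j)^2\le4M(d+1)$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:m2} bound the sum in Eq.~\eqref{eq:master} by $\sqrt{8M(d+1)}$.
\end{proof}

\section{Details of the lower bounds}\label{app:lower}

Fix a state $\sigma$ and write $m_j=m_j(\sigma)$. Choose $k(j)$ with $\sigma_{j,k(j)}=m_j$, and put $D_j=P_{j,k(j)}-I/d$. These operators are traceless and pairwise orthogonal, and
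\begin{equation}\label{eq:Dj}
\tr(D_j^2)=1-\frac1d,\qquad \tr(D_jP_{j'k})=\delta_{jj'}\Big(\delta_{k,k(j)}-\frac1d\Big).
\end{equation}

\paragraph{Unbiased estimators}
The next proposition combines the usual shot-allocation bound for grouped measurements (see, e.g., Ref.~\cite{Crawford}) with the fact that $d+1$ bases leave almost no freedom in the estimator.

\begin{proposition}\label{prop:neyman}
Let $v_j$ be the variance of $o_{jk}$ when $k$ is drawn with probabilities $\sigma_{jk}$. Every unbiased estimator $(p,f)$ of $O$ satisfies
\begin{equation}\label{eq:neyman}
\Var_\sigma(f)\ge\sum_{j:\,p_j>0}\frac{v_j}{p_j}\ge\Big(\sum_j\sqrt{v_j}\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Unbiasedness for all states means $\sum_{j,k}p_jf(j,k)P_{jk}=O$. Taking the trace against $P_{jk}$ shows that $p_jf(j,k)-o_{jk}$ does not depend on $k$. If $p_j=0$, this forces $v_j=0$. If $p_j>0$, the variance of $f$ conditioned on $j$ is $v_j/p_j^2$. The law of total variance gives the first inequality, and the Cauchy--Schwarz inequality gives the second.
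\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $c_j=\sqrt{m_j(1-m_j)}$ and $O=\sum_jc_jD_j$. By Eq.~\eqref{eq:m2}, not all $m_j$ equal $1$, so $O\ne0$. Equation~\eqref{eq:Dj} gives $\tr(O^2)\le\sum_jc_j^2$ and $v_j=c_j^2m_j(1-m_j)=c_j^4$. Moreover, $\sum_jc_j^2\ge\Lambda(\sigma)-2$ by Eq.~\eqref{eq:m2}. Proposition~\ref{prop:neyman} now yields
\begin{equation*}
\Var_\sigma(f)\ge\Big(\sum_jc_j^2\Big)^2\ge(\Lambda(\sigma)-2)\tr(O^2).\qedhere
\end{equation*}
\end{proof}

\paragraph{Adaptive protocols}
We use Le Cam's two-point method, with a perturbation that is hard to detect in every one of the bases.

\begin{proposition}\label{prop:twopoint}
Let $X=\sum_j\sqrt{m_j}\,D_j$, and suppose that $g=\tr(OX)>0$. Then
\begin{equation}\label{eq:twopoint}
N(O,\varepsilon,\delta)\ge\frac{g^2}{36\,\varepsilon^2}\ln\frac1{4\delta}
\qquad\text{whenever}\qquad
0<\varepsilon\le\frac{g}{6\sqrt{(d+1)\Lambda(\sigma)}} .
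\end{equation}
\end{proposition}

\begin{proof}
Put $\eta=3\varepsilon/g$ and
\begin{equation*}
\rho_0=\frac\sigma2+\frac I{2d},\qquad \rho_1=\rho_0+\eta X .
\end{equation*}
We have $\eta\sum_j\sqrt{m_j}\le\eta\sqrt{(d+1)\Lambda(\sigma)}\le1/2$ and $D_j\ge-I/d$. Hence $\rho_1$ is a state.

Consider a measurement in $\mathcal B_j$. Under $\rho_0$, the outcome $k(j)$ has probability at least $m_j/2$, and every outcome has probability at least $1/(2d)$. By Eq.~\eqref{eq:Dj}, the $\chi^2$ divergence of the outcome distribution of $\rho_1$ from that of $\rho_0$ is at most
\begin{equation*}
\eta^2m_j\Big[\frac2{m_j}+(d-1)\frac{2d}{d^2}\Big]\le4\eta^2 .
\end{equation*}
Relative entropy is at most the $\chi^2$ divergence, and this bound holds for every $j$. By the chain rule, the relative entropy $K$ between the two distributions of the whole record of an adaptive protocol on $N$ copies is at most $4N\eta^2$.

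The expectation values of $O$ in the two states differ by $3\varepsilon$. A successful protocol therefore yields a test between them with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality says that the two error probabilities of any test add up to at least $e^{-K}/2$ \cite{Tsybakov}. Thus $4N\eta^2\ge\ln(1/(4\delta))$, which is Eq.~\eqref{eq:twopoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The upper bound follows from Theorem~\ref{thm:upper}(a) and the median of means. For the lower bound, take $\sigma$ with $\Lambda(\sigma)=\Lambda_*$ and $O=X/\sqrt{\tr(X^2)}$. Then $g^2=(1-1/d)\Lambda_*\ge\Lambda_*/2$. The condition on $\varepsilon$ in Eq.~\eqref{eq:twopoint} holds because
\begin{equation*}
\frac16\sqrt{\frac{d-1}{d(d+1)}}\ge\frac1{6\sqrt{3d}}\ge\frac1{12\sqrt d}.
\end{equation*}
Finally, $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le1/8$.
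\end{proof}

\paragraph{The Coulter--Matthews bases}
We apply both propositions to the states of Proposition~\ref{prop:CM}.

\begin{proof}[Proof of Theorem~\ref{thm:CM}]
The bounds on $\Lambda_*$ follow from Propositions~\ref{prop:Lambda}(i) and \ref{prop:CM}. Take $\sigma=O=|\phi_t\rangle\langle\phi_t|$, so that $o_{jk}=\sigma_{jk}-1/d$. In basis $j$, the random variable $\sigma_{jk}$ has mean $\gamma_j=\sum_k\sigma_{jk}^2$. In each noncomputational basis it takes the value $t/d$ with probability at least $t/d$, so
\begin{equation*}
\sqrt{v_j}\ge\sqrt{t/d}\,\big(t/d-\gamma_j\big).
\end{equation*}
Summing over these $d$ bases and using $\sum_j\gamma_j\le2$ gives $\sum_j\sqrt{v_j}\ge(t-2)\sqrt{t/d}$. Proposition~\ref{prop:neyman} yields the variance bound $t(t-2)^2/d$.

Now let $t=(r+3)/2$. Since $r\ge9$, we have $(t-2)^2/d=(r-1)^2/(4r^2)\ge16/81>1/6$. In Proposition~\ref{prop:twopoint},
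\begin{equation*}
g=\sum_j\sqrt{m_j}\Big(m_j-\frac1d\Big)\ge(t-1)\sqrt{\frac td}=\frac{r+1}2\sqrt{\frac td},
\end{equation*}
and hence $g^2\ge t/4\ge\sqrt d/8$. Also $(r^2+1)/t^2\le4\le2r$, so
\begin{equation*}
(d+1)\Lambda(\phi_t)=t(r^2+1)(1+t^{-2})\le t(r+1)^2 .
\end{equation*}
It follows that $g/\big(6\sqrt{(d+1)\Lambda(\phi_t)}\big)\ge1/(12\sqrt d)$, and Eq.~\eqref{eq:twopoint} gives the lower bound on $N$. The upper bound follows from Theorem~\ref{thm:upper}(a).
\end{proof}

\section{Details of the construction for qubits}\label{app:qubit}

For a finite set $T\subset\F_r$, with $r$ a power of two, let $u_T(z)=\prod_{\alpha\in T}(z-\alpha)$. Call $T$ \emph{admissible} if the coefficient of $z^l$ in $u_T$ vanishes whenever $l\equiv2$ or $3\pmod4$. We first turn admissible sets into a state with a large peak sum, and then count them.

\begin{proposition}\label{prop:state}
Let $r=2^h$ and $d=2^n$, where $h$ divides $n$ and $n/h\ge r$. If $\F_r$ has $t\ge1$ admissible subsets of size $w$, then there is a $t$-sparse state $|\psi\rangle$ with $\Lambda(\psi)\ge2^{-w}t$ for the standard $n$-qubit MUBs.
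\end{proposition}

\begin{proof}
Choose $\theta$ with $\F_d=\F_r(\theta)$, and put $y_\alpha=1/(\theta-\alpha)$ for $\alpha\in\F_r$. These $r$ elements are linearly independent over $\F_2$. Indeed, a relation $\sum_\alpha c_\alpha y_\alpha=0$ makes $\theta$ a root of $\sum_\alpha c_\alpha\prod_{\beta\ne\alpha}(z-\beta)$. This polynomial has degree less than $r\le n/h$, so it is zero. Evaluating it at $z=\alpha$ gives $c_\alpha=0$. The points $x_T=\sum_{\alpha\in T}y_\alpha$ are therefore distinct. Define
\begin{equation*}
|\psi\rangle=\frac1{\sqrt t}\sum_T|x_T\rangle ,
\end{equation*}
where $T$ runs over the admissible sets of size $w$.

For an indeterminate $\zeta$ we have $u_T(\theta+\zeta)=u_T(\theta)\prod_{\alpha\in T}(1+\zeta y_\alpha)$. The coefficient of $\zeta^2$ on the left vanishes, because $\binom l2$ is even for $l\equiv0,1\pmod 4$. Since $u_T(\theta)\neq0$, it follows that
\begin{equation}\label{eq:e2}
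\sum_{\{\alpha,\beta\}\subset T,\ \alpha\neq\beta}y_\alpha y_\beta=0 ,
\end{equation}
where the sum is over unordered pairs.

Fix $a\in\F_d$ and let $\tau_\alpha(a)=\Tr(ay_\alpha^2)\in\{0,1\}$. Every solution $Q$ of Eq.~\eqref{eq:Z4} has $Q(0)=0$, and setting $x=y=y_\alpha$ gives $Q(y_\alpha)\equiv\tau_\alpha(a)\pmod2$. Adding twice an $\F_2$-linear functional to $Q$ preserves Eq.~\eqref{eq:Z4}. As the $y_\alpha$ are independent, there is a solution $Q_a$ with $Q_a(y_\alpha)=\tau_\alpha(a)$ in $\mathbb Z_4$ for all $\alpha$. Equations~\eqref{eq:Z4} and \eqref{eq:e2} then give
\begin{equation*}
Q_a(x_T)=\sum_{\alpha\in T}\tau_\alpha(a)\pmod4 .
\end{equation*}

Squaring is an $\F_2$-linear bijection of $\F_d$, so the $y_\alpha^2$ are also linearly independent. For uniformly random $a$, the $\tau_\alpha(a)$ are therefore independent uniform bits, and $\mathbb E_a\,\mathrm i^{Q_a(x_T)}=((1+\mathrm i)/2)^w$ for every $T$. By the Cauchy--Schwarz inequality,
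\begin{equation*}
\Lambda(\psi)\ge\sum_{a\in\F_d}|\langle\psi|e_{Q_a}\rangle|^2
=\frac1t\,\mathbb E_a\Big|\sum_T\mathrm i^{Q_a(x_T)}\Big|^2
\ge\frac1t\Big|\sum_T\mathbb E_a\,\mathrm i^{Q_a(x_T)}\Big|^2=2^{-w}t .\qedhere
\end{equation*}
\end{proof}

The count uses two facts from Ref.~\cite{CaMa}. First, an affine $\F_r$-variety of dimension $D$ and degree $\Delta$ has at most $\Delta r^D$ rational points. Second, the following effective Lang--Weil estimate holds. If such a variety $Y$ is absolutely irreducible, $D>0$ and $r>2(D+1)\Delta^2$, then
\begin{equation}\label{eq:LW}
\big|\,|Y(\F_r)|-r^D\big|\le(\Delta-1)(\Delta-2)\,r^{D-1/2}+5\Delta^{13/3}r^{D-1}.
\end{equation}

\begin{proposition}\label{prop:count}
Let $r$ and $w\ge4$ be powers of $4$ with $r\ge w^{6w}$. Then $\F_r$ has at least $r^{w/2}/(2\,w!)$ admissible subsets of size $w$.
\end{proposition}

\begin{proof}
Let $Z$ be the set of tuples $(\alpha_1,\dots,\alpha_w)$ over the algebraic closure of $\F_r$ for which $\prod_i(z-\alpha_i)$ has no term $z^l$ with $l\equiv2,3\pmod4$. It is defined by the vanishing of $w/2$ distinct elementary symmetric polynomials. The product of their degrees is at most $w!$.

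Choose an $\F_4$-linear subspace $W\subset\F_r$ of size $w$. The polynomial $u_W$ contains only powers $z^{4^i}$, $i\ge0$ \cite{LN}, so an ordering of $W$ is an $\F_r$-rational point of $Z$. The Jacobian determinant of all $w$ elementary symmetric polynomials is, up to sign, the Vandermonde determinant, which is nonzero at this point. The $w/2$ defining equations thus have independent differentials there, and $Z$ is smooth of dimension $w/2$ at the point.

Let $Y$ be the unique irreducible component of $Z$ through this point. The Frobenius map of $\F_r$ permutes the components and fixes the point, so it preserves $Y$. Hence $Y$ is an absolutely irreducible $\F_r$-variety of dimension $D=w/2$. By B\'ezout's inequality, its degree satisfies $\Delta\le w!\le w^w\le r^{1/6}$. In particular, Eq.~\eqref{eq:LW} applies.

The variety $Y$ contains a point with distinct coordinates, so it lies in none of the hyperplanes $\alpha_i=\alpha_{i'}$. Its intersection with each of them has dimension at most $D-1$ and degree at most $\Delta$. The number of rational points of $Y$ with distinct coordinates is therefore at least
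\begin{equation*}
r^{D}\Big[1-\frac{\Delta^2}{\sqrt r}-\frac{5\Delta^{13/3}+w^2\Delta}r\Big]
\ge r^{D}\big[1-r^{-1/6}-5r^{-5/18}-r^{-2/3}\big]\ge\frac{r^{w/2}}2 ,
\end{equation*}
where we used $r^{1/6}\ge w^w\ge256$. Each such point is an ordering of an admissible set, and each set has $w!$ orderings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
Logarithms in this proof are to base two. Let $h$ be the largest power of two with $2h\le\log n$, and put $r=2^h$. Then $h$ divides $n$, $h>\frac14\log n$ and $n/h\ge2^{2h}/h\ge r$. For large $n$ the number $h$ is even, so $r$ is a power of $4$.

Let $w$ be the largest power of $4$ with $6w\log w\le h$. For large $n$ we have $w\ge4$, and hence $4w\le h$. Maximality gives $24w\log(4w)>h$, so $w>h/(24\log h)$. Since $2^{w+1}w!\le w^{2w}\le r$, Propositions~\ref{prop:state} and \ref{prop:count} yield
\begin{equation*}
\Lambda_*\ge\frac{r^{w/2}}{2^{w+1}w!}\ge r^{w/2-1}\ge r^{w/4}\ge2^{h^2/(96\log h)}\ge n^{\log n/(1536\log\log n)}.\qedhere
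\end{equation*}
\end{proof}

\end{document}
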